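# Worst-Case Conservatism of the Controllability Tests for Colored Structured Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Trentelman, Charalampidis and Camlibel gave an algebraic test and a graph test that are sufficient for strong structural controllability of colored structured systems. This paper measures, in numbers of inputs, how far these tests are from being necessary. For every large $n$, we construct a state pattern with $n$ states and one color that is controllable from a single leader, but fails both tests for every input pattern with fewer than $n-O(n^{2/3})$ columns. For one color the exponent $2/3$ is optimal: every one-color state pattern that is controllable with at most $n^{2/3}$ inputs passes both tests with $n-\Omega(n^{2/3})$ leaders. We also compare the two tests with each other. For one color they accept the same leader sets. For two colors, one of which may take the value zero, the algebraic test can accept three leaders while the graph test needs at least $n-2$.

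**Index Terms:** Strong structural controllability, colored pattern matrices, minimum rank, eigenvalue multiplicity.

## I. Introduction

Whether a linear system
$$\dot x=Ax+Bu$$
is controllable can be decided by the Hautus test [1] when $A$ and $B$ are known. If only their structure is known, one may ask that every system with this structure be controllable. This property, introduced by Mayeda and Yamada [2], is called *strong structural controllability*. When the unknown entries vary independently, it has exact characterizations by rank tests and color change rules [3], [4].

Additional information on the entries changes the problem. Networks with known edge weights and a free diagonal were studied in [5], and networks with prescribed equalities between edge weights in [6]. Jia, Trentelman, Charalampidis and Camlibel [7] allowed equalities anywhere in the system matrices, and called the resulting families *colored structured systems*. They proved the implications
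$$\text{graph test}\ \Longrightarrow\ \text{algebraic test}\ \Longrightarrow\ \text{controllability}.\tag{1}$$
They also gave counterexamples, with two and three rows, to the converses of the two underlying theorems [7, Examples 8 and 17]. These examples do not show how many inputs a better test could save, and we are not aware of an earlier estimate of this number.

We will show that either implication in (1) can separate a bounded number of inputs from almost $n$ inputs. Our contributions are as follows.

1. For all large $n$, we construct a symmetric one-color pattern that is controllable from one leader, but for which the algebraic test needs $n-O(n^{2/3})$ inputs of any kind.
2. We prove that the exponent $2/3$ is optimal for one color. The underlying fact concerns $0/1$ matrices whose eigenvalues have geometric multiplicity at most $n^{2/3}$. Changing the diagonal of such a matrix can lower its rank to order $n^{2/3}$, and no further. The usual polynomial argument for such rank bounds (see, e.g., [8, Theorem 4]) gives only order $n^{1/2}$.
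3. We prove that the two tests accept the same leader sets for one color. With one nonzero color and one arbitrary color, they can need at most $3$ and at least $n-2$ leaders, respectively.

Section II recalls the tests, and Section III states the problem. Section IV gives the main theorem and proves its upper bound. The matching example is constructed in Sections V and VI. Section VII compares the two tests, and Section VIII concludes.

## II. Preliminaries

Let $V=\{1,\dots,n\}$, and let $e_i$ denote the $i$th standard basis vector. The submatrix of $M$ with row set $Y$ and column set $X$ is written $M_{YX}$. The expression $[P]$ equals $1$ if the statement $P$ holds and $0$ otherwise. Logarithms have base $2$.

### A. Colored pattern matrices

A *pattern matrix* $\mathcal M$ has entries in $\{0,*,?\}$. A *coloring* $\pi$ partitions its $*$-entries, and separately its $?$-entries, into classes called colors. The class $\mathcal P(\mathcal M,\pi)$ consists of the matrices obtained by giving each $*$-color a nonzero real value and each $?$-color any real value.

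The pair $(\mathcal M,\pi)$ has *full row rank* if every matrix in its class does. As in [7], a square colored pattern matrix is *nonsingular* if its determinant is nonzero for all *complex* color values, where $*$-colors are again required to be nonzero. Submatrices inherit the coloring.

A colored structured system $(\mathcal A,\mathcal B,\pi)$ is *controllable* if $(A,B)$ is controllable for every $[A\ \ B]\in\mathcal P([\mathcal A\ \ \mathcal B],\pi)$.

### B. The two tests

The graph of a $p\times q$ colored pattern matrix, $p\le q$, has vertices $1,\dots,q$ and an edge from $j$ to $i$ whenever $\mathcal M_{ij}\neq0$. All vertices start white. Suppose that $Y$ is the set of white out-neighbors of a set $X$, that $|Y|=|X|$, and that $\mathcal M_{YX}$ is nonsingular. Then $Y$ may be colored black. The graph is *colorable* if some sequence of such steps makes $1,\dots,p$ black.

In [7], the nonsingularity requirement is phrased in terms of perfect matchings. The two formulations agree by [7, Theorem 11].

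**Definition 1.** Obtain $\bar{\mathcal A}$ from $\mathcal A$ by replacing each diagonal $0$ by $*$ and every other diagonal entry by $?$. Obtain $\bar\pi$ from $\pi$ by giving each diagonal entry a new color of its own. The system passes the *algebraic test* if both
$$([\mathcal A\ \ \mathcal B],\pi)\quad\text{and}\quad([\bar{\mathcal A}\ \ \mathcal B],\bar\pi)\tag{2}$$
have full row rank. It passes the *graph test* if the graphs of both are colorable.

The implications (1) follow from [7, Theorems 5 and 15]. We will use the graph test in the following form.

**Lemma 2.** The graph of a $p\times q$ colored pattern matrix is colorable if and only if the matrix has a nonsingular $p\times p$ submatrix.

*Proof.* The column set of such a submatrix colors all of $1,\dots,p$ in one step. Conversely, let $(X_1,Y_1),\dots,(X_t,Y_t)$ be a successful sequence. After step $k$, the set $X_k$ has no white out-neighbors, so $\mathcal M_{Y_lX_k}=0$ for $l>k$. Since $\mathcal M_{Y_lX_l}$ has no zero column, the sets $X_k$ are disjoint. Their union gives a block triangular $p\times p$ submatrix with nonsingular diagonal blocks. ∎

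## III. Problem Formulation

Let $(\mathcal A,\pi)$ be an $n\times n$ colored pattern matrix. For a set of *leaders* $L\subseteq V$, let $\mathcal B_L$ have one column for each $i\in L$, with a $*$ in row $i$ and zeros elsewhere. Each of these $*$-entries receives a new color.

Let $\ell_c$, $\ell_a$ and $\ell_g$ be the smallest values of $|L|$ for which the resulting system is controllable, passes the algebraic test, and passes the graph test, respectively. By (1),
$$1\le\ell_c\le\ell_a\le\ell_g\le n.$$

We call $(\mathcal A,\pi)$ *monochrome* if it has no $?$-entries and all its $*$-entries share one color. Its class is then $\{cA\mid c\ne0\}$ for a $0/1$ matrix $A$, called its *support*. This models a network in which all edges and self-loops have one common unknown gain.

**Example 3.** Consider the monochrome pattern with support
$$A=\begin{bmatrix}1&1&1\\1&0&1\\1&1&0\end{bmatrix}.$$
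The vectors $e_3$, $Ae_3=(1,1,0)^T$ and $A^2e_3=(2,1,2)^T$ are independent, so $\ell_c=1$. The class of $(\bar{\mathcal A},\bar\pi)$ contains the all-ones matrix, which has rank one. Hence $\ell_a\ge2$.

**Problem 4.** How large can $\ell_a$ be when $\ell_c$ is small? How large can $\ell_g$ be when $\ell_a$ is small?

## IV. The Worst Case of the Algebraic Test

Our main result answers the first question for monochrome patterns.

**Theorem 5.** The following hold for all sufficiently large $n$.

1. There is a symmetric monochrome $n\times n$ pattern with $\ell_c=1$ such that $\mathcal P(\bar{\mathcal A},\bar\pi)$ contains a matrix of rank at most $4096\,n^{2/3}$. Both tests fail for every input pattern with fewer than $n-4096\,n^{2/3}$ columns, however the coloring is extended to it.
2. If a monochrome $n\times n$ pattern, not necessarily symmetric, is controllable with some colored input pattern having at most $n^{2/3}$ columns, then $\ell_g\le n-n^{2/3}/36$.

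In particular, for $1\le m\le n^{2/3}$, the maxima of $\ell_a$ and $\ell_g$ over monochrome patterns with $\ell_c\le m$ are both $n-\Theta(n^{2/3})$.

**Remark 6.** The low-rank matrix in statement 1 will differ from the support only on the diagonal. The lower bound therefore applies to every condition that certifies controllability for all choices of the diagonal. This includes zero forcing [3], balancing sets [5], and the colored zero forcing and edge operation conditions of [6].

Statement 2 rests on the following lemma.

**Lemma 7.** Let $A\in\{0,1\}^{n\times n}$ be a non-diagonal matrix whose eigenvalues have geometric multiplicity at most $m$. Let $r$ be the largest order of a nonsingular submatrix $A_{YX}$ with $X\cap Y=\emptyset$. Then
$$n\le5\sqrt r\,(m+4r).\tag{3}$$

*Proof.* Note that $r\ge1$. Let $Q=A_{YX}$ attain the maximum, and put
$$W=V\setminus(X\cup Y),\qquad R=A_{WX}Q^{-1}A_{YW}.$$
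For distinct $i,j\in W$, the submatrix with rows $Y\cup\{i\}$ and columns $X\cup\{j\}$ is singular by maximality. Its Schur complement $A_{ij}-R_{ij}$ therefore vanishes. Thus $R=A_{WW}+D$ for a rational diagonal matrix $D$, and $\operatorname{rank}R\le r$. We count three kinds of indices in $W$.

*Nonintegral entries.* Let $W_1=\{i\in W\mid D_{ii}\notin\mathbb Z\}$. Consider the group homomorphism
$$\mathbb Z^r\to(\mathbb Q/\mathbb Z)^W,\qquad y\mapsto A_{WX}Q^{-1}y \bmod\mathbb Z^W.$$
Its kernel contains $Q\mathbb Z^r$, so its image has at most $|\det Q|$ elements. By Hadamard's inequality, $|\det Q|\le r^{r/2}$. Column $i$ of $A_{YW}$ is mapped to $D_{ii}e_i$, so the image has at least $2^{|W_1|}$ elements. Hence
$$|W_1|\le\tfrac12r\log r\le r^{3/2}.$$

*Large entries.* Let $W_2=\{i\in W\mid |R_{ii}|\ge\sqrt{2r}\}$ and $t=|W_2|$. We use a standard trace argument (see, e.g., [9]). Divide each row of $R_{W_2W_2}$ by its diagonal entry, and call the result $H$. The trace of $H$ is at most the sum of its singular values, of which at most $r$ are nonzero. By the Cauchy–Schwarz inequality,
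$$t^2=(\operatorname{tr}H)^2\le r\sum_{i,j}H_{ij}^2\le r\Big(t+\frac{t^2}{2r}\Big).$$
Hence $|W_2|\le2r$.

*Small integral entries.* For each remaining index, $D_{ii}$ is an integer in $(-\sqrt{2r}-1,\sqrt{2r})$. There are at most $2\sqrt{2r}+2\le5\sqrt r$ such integers. Suppose that one of them, $\delta$, occurs $t_\delta$ times. Since $A_{WW}+\delta I=R-(D-\delta I)$,
$$\operatorname{rank}(A_{WW}+\delta I)\le r+(n-2r)-t_\delta.$$
This matrix arises from $A+\delta I$ by deleting $2r$ rows and $2r$ columns, so its rank is at least $n-m-4r$. Therefore $t_\delta\le m+3r$.

Adding these counts to $|X\cup Y|=2r$ gives
$$n\le 4r+r^{3/2}+5\sqrt r\,(m+3r)\le5\sqrt r\,(m+4r).\qquad∎$$

*Proof of Theorem 5, statement 2.* By the Hautus test, the eigenvalues of the support $A$ have geometric multiplicity at most $n^{2/3}$. A diagonal $0/1$ matrix has an eigenvalue of multiplicity at least $n/2$, so $A$ is not diagonal when $n>8$. If $r\le n^{2/3}/36$, then (3) gives $n\le\frac{25}{27}n$. Hence $r>n^{2/3}/36$.

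Let $A_{YX}$ attain $r$, and take $L=V\setminus Y$. In either matrix in (2), select the columns in $X$ and all input columns. Since $X\cap Y=\emptyset$, the block with rows $Y$ and columns $X$ contains no diagonal entry. The determinant of the selected submatrix is thus $\pm c^r\det A_{YX}$ times the product of the input colors. By Lemma 2, both graphs are colorable, so $\ell_g\le n-r$. ∎

## V. Low-Rank Matrices with Zero-One Off-Diagonal Entries

The proof of Lemma 7 suggests what an extremal example should look like. We need a matrix of rank about $r$ whose diagonal takes about $\sqrt r$ integer values, each about $r$ times. In this section we construct one, using two classical results.

- There is a positive integer $d_0$ such that every odd $d\ge d_0$ is a sum of three primes (Vinogradov [10]).
- For every odd prime $p$, there is a $\{0,\pm1\}$ matrix $H$ of order $p+1$ with $HH^T=pI$ (Paley [11]).

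For $p=2$, the Hadamard matrix of order $2$ satisfies $HH^T=pI$. Combining Paley matrices with sums of primes is an idea used by de Launey and Gordon for partial Hadamard matrices [12].

**Lemma 8.** If $d$ is odd and $d_0\le d\le s$, then there is a matrix $U_d\in\{0,\pm1\}^{s\times6s}$ with $U_dU_d^T=dI$.

*Proof.* Write $d=p_1+p_2+p_3$ with primes $p_k$. The matrix $H$ belonging to $p_k$ has order at most $p_k+1\le s$. Some block diagonal sum of copies of it therefore has order between $s$ and $2s$. Keep its first $s$ rows and append zero columns to obtain an $s\times2s$ matrix $H_k$ with $H_kH_k^T=p_kI$. Put $U_d=[H_1\ \ H_2\ \ H_3]$. ∎

We now place these orthogonal rows along the lines of a finite plane, as is done for Steiner equiangular tight frames [13]. Two features are added here. The squared length of the rows depends on the slope of the line, and signs are encoded so that only $0$ and $1$ occur off the diagonal.

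**Lemma 9.** For every sufficiently large prime $q$, there is a symmetric matrix $R$ of order at least $q^3/512$ such that

1. all off-diagonal entries are $0$ or $1$;
2. all diagonal entries are positive, and no value occurs more than $q^2$ times on the diagonal;
3. $\operatorname{rank}R\le4q^2$.

*Proof.* Let $s=\lfloor q/12\rfloor$. The rows and columns are indexed by triples $v=(a,b,i)$, where $a$ is an odd integer in $[d_0,s]$, $b\in\mathbb F_q$, and $1\le i\le s$. There are $(1+o(1))q^3/288$ triples. Associate with $v$ the line $\lambda_v(x)=ax+b$ over $\mathbb F_q$ and the $i$th row $u_v$ of $U_a$. Distinct pairs $(a,b)$ give distinct lines, since $s<q$.

Choose $12s$ distinct elements $x_{k,\sigma}\in\mathbb F_q$, indexed by $1\le k\le6s$ and $\sigma\in\{+,-\}$. For $\alpha,\beta\in\{0,\pm1\}$, put
$$f_+(\alpha,\beta)=[\alpha\beta=1],\qquad f_-(\alpha,\beta)=[\alpha\beta\ne-1].$$
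Then $f_+(\alpha,\beta)+f_-(\alpha,\beta)=1+\alpha\beta$. Define the symmetric matrix
$$R_{vw}=\sum_{k,\sigma}\big[\lambda_v(x_{k,\sigma})=\lambda_w(x_{k,\sigma})\big]\,f_\sigma\big(u_v(k),u_w(k)\big)-6s\,[\lambda_v=\lambda_w].\tag{4}$$

Distinct lines agree in at most one point, so $R_{vw}\in\{0,1\}$ if $\lambda_v\ne\lambda_w$. If $v=(a,b,i)$ and $w=(a,b,j)$, then
$$R_{vw}=\sum_{k=1}^{6s}\big(1+u_v(k)u_w(k)\big)-6s=a\,[i=j].$$
This proves statement 1. It also proves statement 2, since each value $a$ occurs $qs$ times.

In the $(k,\sigma)$ term of (4), row $v$ is determined by the pair $(\lambda_v(x_{k,\sigma}),u_v(k))$. This term has at most $3q$ distinct rows. The last term of (4) has at most $q^2$ distinct rows. Hence $\operatorname{rank}R\le12s\cdot3q+q^2\le4q^2$. ∎

## VI. Controllability from a Single Leader

Setting the diagonal of $R$ to zero will give a graph with eigenvalue multiplicities $O(q^2)$. In this section we add few vertices to such a graph and make it controllable from one leader, using only entries $0$ and $1$.

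We need an estimate for random continued fractions. For $\lambda\in\mathbb R$ and $\varepsilon\in\{0,1\}$, define a bijection of $\mathbb R\cup\{\infty\}$ by
$$T_\varepsilon(x)=\lambda-\varepsilon-1/x.$$

**Lemma 10.** Let $h$ be even, and let $\varepsilon_1,\dots,\varepsilon_h$ be independent and uniform in $\{0,1\}$. For every $\lambda\in\mathbb R$ and $x\in\mathbb R\cup\{\infty\}$,
$$\Pr\big(T_{\varepsilon_1}\circ\cdots\circ T_{\varepsilon_h}(\infty)=x\big)\le(128/129)^{h/4}.$$

Contraction estimates of this kind are known from the Anderson–Bernoulli model [14]. A direct proof is given in the Appendix.

**Lemma 11.** There is an absolute constant $C$ with the following property. Let $A_0$ be a symmetric $0/1$ matrix of order $N\ge1$ whose eigenvalues have multiplicity at most $\mu$. If $n\ge N+\mu+C\log^2n$, then $A_0$ is the leading principal submatrix of a symmetric $0/1$ matrix $A$ of order $n$ such that $(A,e_v)$ is controllable for some $v$.

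*Proof.* We enlarge the matrix in three steps, writing $A$ for the current matrix. Its order will never exceed $n$.

We use the following observation of Odlyzko [15]. A subspace of codimension $k$ contains at most a fraction $2^{-k}$ of all $0/1$ vectors, because on it some $k$ coordinates are determined by the others.

*Step 1: reducing the multiplicities.* Put $\gamma=\lfloor\log n\rfloor+1$. Since $n2^{-\gamma}<1$, there is a $0/1$ vector $b$ that is not orthogonal to any eigenspace of $A$ of dimension at least $\gamma$. Replace $A$ by
$$\begin{bmatrix}A&b\\b^T&0\end{bmatrix}.$$
Let $E_\lambda=\ker(A-\lambda I)$ for the old matrix. A new eigenvector $(z,y)$ satisfies $(A-\lambda I)z+yb=0$, and those with $y=0$ have $z\in E_\lambda\cap b^\perp$. So no multiplicity increases by more than one. If $b\not\perp E_\lambda$, then $b\notin\operatorname{im}(A-\lambda I)$, which forces $y=0$. In that case the multiplicity decreases by one.

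Thus multiplicities of at least $\gamma$ decrease, and all others end up at most $\gamma$. After at most $\mu$ repetitions, every multiplicity is at most $\gamma$.

*Step 2: removing the uncontrollable eigenvectors.* Define
$$K_\lambda(A)=\{z\mid Az=\lambda z,\ z_1=0\},\qquad\Phi(A)=\sum_{\lambda\in\mathbb R}\big(2^{\dim K_\lambda(A)}-1\big).$$
After Step 1, $\Phi(A)\le n2^\gamma\le2n^2$. We will show that adding $O(\log n)$ vertices can reduce $\Phi$ to at most $\frac34$ of its value.

For a uniformly random $0/1$ vector $b$, intersecting a nonzero $K_\lambda(A)$ with $b^\perp$ lowers its dimension with probability at least $1/2$. When this happens, its contribution to $\Phi$ is at least halved. Hence some $b$ satisfies
$$\sum_\lambda\big(2^{\dim(K_\lambda(A)\cap b^\perp)}-1\big)\le\tfrac34\Phi(A).\tag{5}$$
The left side does not depend on $b_1$, so we may take $b_1=1$.

For real $\lambda$, consider the subspace
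$$Z_\lambda=\{(b^Tz,\eta)\mid(A-\lambda I)z+\eta b=0,\ z_1=0\}\subseteq\mathbb R^2.$$
For two solutions $(z,\eta)$ and $(z',\eta')$, symmetry of $A$ gives $\eta\,b^Tz'=\eta'\,b^Tz$. Hence $\dim Z_\lambda\le1$.

If $Z_\lambda\ne\{0\}$ and $\lambda$ is not an eigenvalue of $A$, then $e_1^T\operatorname{adj}(\lambda I-A)\,b=0$. Because $b_1=1$, the left side is a monic polynomial of degree less than $n$. Therefore $Z_\lambda\neq\{0\}$ for fewer than $2n$ values of $\lambda$. For each of them, let $x(\lambda)\in\mathbb R\cup\{\infty\}$ be the common ratio of the first to the second coordinate of the nonzero elements of $Z_\lambda$.

Choose an even $h=O(\log n)$ with $(128/129)^{h/4}<1/(2n)$. By Lemma 10 and the union bound, there are $\varepsilon_1,\dots,\varepsilon_h\in\{0,1\}$ such that
$$T_{\varepsilon_1}\circ\cdots\circ T_{\varepsilon_h}(\infty)\ne x(\lambda)\quad\text{whenever }Z_\lambda\ne\{0\}.\tag{6}$$
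Add a path of $h$ new vertices with diagonal entries $\varepsilon_1,\dots,\varepsilon_h$. Join its first vertex to every old vertex $i$ with $b_i=1$. Call the new matrix $A'$.

Let $(z,y_1,\dots,y_h)\in K_\lambda(A')$. With $y_0=b^Tz$ and $y_{h+1}=0$, the eigenvector equations are
$$(A-\lambda I)z+y_1b=0,\qquad y_{k-1}=(\lambda-\varepsilon_k)y_k-y_{k+1}\quad(1\le k\le h).$$
Suppose that $y_h\ne0$. Then no two consecutive $y_k$ vanish, and
$$y_{k-1}/y_k=T_{\varepsilon_k}(y_k/y_{k+1}),\qquad y_h/y_{h+1}=\infty.$$
So $(y_0,y_1)$ is a nonzero element of $Z_\lambda$ whose ratio contradicts (6).

Hence $y_h=0$, and the recursion gives $y_0=\cdots=y_h=0$. It follows that $z\in K_\lambda(A)\cap b^\perp$. By (5), $\Phi(A')\le\frac34\Phi(A)$.

After $O(\log n)$ rounds, the integer $\Phi$ is zero. These rounds add at most $C\log^2n$ vertices for a suitable $C$. By the Hautus test, the symmetric matrix obtained is controllable from vertex $1$.

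*Step 3: reaching order $n$.* As in [16], attach a pendant vertex to the leader and make it the new leader. An eigenvector that vanishes at the new leader also vanishes at the old one. Its restriction satisfies the old eigenvector equations, and is therefore zero. Thus controllability is preserved. Repeat until the order is $n$. ∎

*Proof of Theorem 5, statement 1.* By Bertrand's postulate, there is a prime $q$ with $8n^{1/3}\le q\le16n^{1/3}$. The matrix in Lemma 9 has order at least $n$. Let $R$ be a principal submatrix of it of order $N=n-6q^2$. Let $D$ be the diagonal part of $R$, and put $A_0=R-D$.

The matrix $A_0$ is symmetric with entries $0$ and $1$. For every real $\lambda$,
$$\operatorname{rank}(A_0-\lambda I)\ge\operatorname{rank}(D+\lambda I)-\operatorname{rank}R\ge N-5q^2.$$
For large $n$ we have $q^2\ge C\log^2n$, so Lemma 11 applies with $\mu=5q^2$. Let $A$ be the resulting matrix, and let $(\mathcal A,\pi)$ be the monochrome pattern with support $A$. Multiplying $A$ and $e_v$ by nonzero scalars preserves controllability, so $\ell_c=1$.

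Form $\bar A$ from $A$ by replacing the first $N$ diagonal entries by those of $R$, and the remaining ones by $1$. All diagonal entries are nonzero, so $\bar A\in\mathcal P(\bar{\mathcal A},\bar\pi)$. The matrix $\bar A$ consists of $R$ bordered by $6q^2$ rows and $6q^2$ columns. Therefore
$$\operatorname{rank}\bar A\le16q^2\le4096\,n^{2/3}.$$

Finally, let $\mathcal B$ have $m$ columns, and obtain $B$ by replacing all its $*$- and $?$-entries by $1$. For every extension of the coloring, $[\bar A\ \ B]$ belongs to the class of the second matrix in (2). Its rank is less than $n$ if $m<n-4096\,n^{2/3}$. ∎

## VII. The Worst Case of the Color Change Rule

We now turn to the second question in Problem 4. With one color, the graph test loses nothing further. The argument is related to the balancing sets of [5] and [6, Lemma 5].

**Theorem 12.** For a monochrome pattern, a leader set passes the algebraic test if and only if it passes the graph test. In particular, $\ell_a=\ell_g$.

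*Proof.* By (1), we may suppose that $L$ passes the algebraic test. The matrices in the first class in (2) differ only by column scalings. One set of $n$ columns is therefore nonsingular for all color values, and Lemma 2 applies.

Consider the second matrix in (2). Up to scaling, its columns are $e_i$ for $i\in L$, and $a_j+d_je_j$ for $j\in V$. Here $a_j$ is the off-diagonal part of column $j$ of the support. The parameters $d_j$ are independent, and are *admissible* if $d_j\ne0$ whenever $\mathcal A_{jj}=0$.

Choose a maximal set of columns that, for all admissible complex $d$, is a basis of the complexification of one fixed subspace $U\subseteq\mathbb R^n$. The empty set has this property, so a maximal set exists. Maximality implies that

- (i) $e_i\in U$ for all $i\in L$;
- (ii) if $e_j\in U$, then $a_j\in U$;
- (iii) if $a_j\in U$ and $\mathcal A_{jj}=0$, then $e_j\in U$.

Indeed, if one of these failed, we could add the corresponding column and enlarge $U$ by $e_i$, $a_j$ or $e_j$, respectively.

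Suppose that $U\ne\mathbb R^n$. Choose a real $z\perp U$ that is not orthogonal to any of the vectors $e_j,a_j$ lying outside $U$. Then $z\ne0$. Put $d_j=-z^Ta_j/z_j$ if $e_j\notin U$, and $d_j=1$ otherwise. This choice is admissible by (iii). By (i) and (ii), $z$ is orthogonal to every column, which contradicts full row rank. Thus $U=\mathbb R^n$, and Lemma 2 applies again. ∎

A single additional $?$-color is enough to separate the two tests almost completely.

**Theorem 13.** For every $n\ge4$, there is an $n\times n$ pattern with one $*$-color and one $?$-color such that $\ell_a\le3$ and $\ell_g\ge n-2$.

*Proof.* For $j=1,\dots,n-2$, let $\mathcal A_{j+1,j}=*$ with color $c$, and let $\mathcal A_{j,j+1}=0$. Let all other entries be $?$ with color $g$. For example, $n=6$ gives
$$\begin{bmatrix}
g&0&g&g&g&g\\
c&g&0&g&g&g\\
g&c&g&0&g&g\\
g&g&c&g&0&g\\
g&g&g&c&g&g\\
g&g&g&g&g&g
\end{bmatrix}.$$

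Take $L=\{1,n-1,n\}$, and let $z$ lie in the left kernel of a matrix from either class in (2). The input columns give $z_1=z_{n-1}=z_n=0$. Column $n$ then gives $g\sum_iz_i=0$. If $j\le n-1$ and $z_j=0$, column $j$ consequently gives
$$(c-g)z_{j+1}-gz_{j-1}=0,\qquad\text{where }z_0:=0.$$
If $c\ne g$, induction upward from $j=1$ yields $z=0$. If $c=g$, then $g\ne0$, and induction downward from $j=n-1$ yields $z=0$. Hence $\ell_a\le3$.

Now let $L$ be any leader set that passes the graph test. Apply Lemma 2 to $[\mathcal A\ \ \mathcal B_L]$ and expand the determinant along the input columns. This gives a nonsingular submatrix $\mathcal A_{YX}$ of order $t\ge n-|L|$. It remains to show that $t\le2$.

Put $c=1$, and write $Y=\{y_1<\dots<y_t\}$. Nonsingularity at $g=0$ forces $Y\subseteq\{2,\dots,n-1\}$ and $X=\{y_1-1,\dots,y_t-1\}$. The submatrix is therefore $I+gH$, where $H$ is a $0/1$ matrix with zero diagonal. For $i\ne j$, we have $H_{ij}=0$ only if $y_j=y_i+2$.

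If $t\ge3$, two of $y_1,y_2,y_3$ do not differ by $2$. For this pair $H_{ij}=H_{ji}=1$, so $\operatorname{tr}H^2>0$. Hence $H$ has a nonzero eigenvalue $\rho$, and $g=-1/\rho$ makes the submatrix singular. This is a contradiction. ∎

## VIII. Conclusion

We have shown that each of the two implications established in [7] can cost almost all of the $n$ possible inputs. For monochrome patterns controllable from one leader, the worst-case number of leaders required by either test is $n-\Theta(n^{2/3})$. The whole loss comes from letting the diagonal entries vary independently, so a test that avoids it must retain information about the diagonal. The passage to the color change rule costs nothing for monochrome patterns, but can raise the number of leaders from three to at least $n-2$ once a $?$-color is present.

The optimality of the exponent $2/3$ has been proved for one color only, and the constants in Theorem 5 have not been optimized. It remains open how small $n-\ell_a$ can be for patterns with $k\ge2$ colors that are controllable from one leader.

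## Appendix: Proof of Lemma 10

For a finitely supported function $\xi$ on $\mathbb R\cup\{\infty\}$, put $\|\xi\|^2=\sum_x\xi(x)^2$. A bijection $\phi$ acts isometrically on such functions by $(\phi\xi)(x)=\xi(\phi^{-1}x)$.

Let $p_j$ be the probability mass function of $T_{\varepsilon_1}\circ\cdots\circ T_{\varepsilon_j}(\infty)$. Then $\|p_0\|=1$ and $p_{j+1}=\frac12(T_0p_j+T_1p_j)$. Since $p_h(x)\le\|p_h\|$, it suffices to prove that
$$\|p_{j+2}\|^2\le\tfrac{128}{129}\|p_j\|^2.\tag{7}$$

Let $\tau(x)=x-1$ and $\sigma(x)=x/(x+1)$. For every $\lambda$, we have $T_1=\tau\circ T_0=T_0\circ\sigma$. With $\xi=T_0p_j$ and $\eta=p_{j+1}$, this gives
$$\eta=\tfrac12(\xi+\tau\xi),\qquad p_{j+2}=\tfrac12T_0(\eta+\sigma\eta).$$
Put $\alpha=\|\eta-\tau\eta\|$ and $\beta=\|\eta-\sigma\eta\|$. Since $\eta-\tau\eta=\frac12(1+\tau)(\xi-\tau\xi)$, we have $\alpha\le\|\xi-\tau\xi\|$. Two applications of the parallelogram law now give
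$$\|p_j\|^2-\|p_{j+2}\|^2=\tfrac14\big(\|\xi-\tau\xi\|^2+\beta^2\big)\ge\tfrac14(\alpha^2+\beta^2).\tag{8}$$

For a set $\Omega$, let $w(\Omega)=\sum_{x\in\Omega}\eta(x)^2$. By the Cauchy–Schwarz inequality, every bijection $\phi$ satisfies
$$|w(\phi^{\pm1}\Omega)-w(\Omega)|\le2\|\eta\|\,\|\eta-\phi\eta\|.\tag{9}$$
The sets $\Omega_+=(0,\infty)\cup\{\infty\}$ and $\Omega_-=(-\infty,0]$ partition $\mathbb R\cup\{\infty\}$. Since $\sigma\Omega_+=(0,1]$ and $\sigma^{-1}\Omega_-=(-1,0]$, we have the disjoint unions
$$\Omega_+=\tau^{-1}\Omega_+\sqcup\sigma\Omega_+,\qquad\Omega_-=\tau\Omega_-\sqcup\sigma^{-1}\Omega_-.$$
By (9), it follows that $w(\Omega_\pm)\ge2w(\Omega_\pm)-2\|\eta\|(\alpha+\beta)$. Adding these two inequalities yields $\|\eta\|\le4(\alpha+\beta)$. Hence
$$\alpha^2+\beta^2\ge\|\eta\|^2/32\ge\|p_{j+2}\|^2/32.$$
Together with (8), this proves (7). ∎
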